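\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage,times,microtype}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Obsolescence of Oracles:\\ No Free Lunch on the Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
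The oracle of DLphi predicts almost every label of an arbitrary labelling of $[0,1]^d$ from the remaining labels. It exists under the axiom of choice, and also if all sets are Lebesgue measurable. We construct a model of $\mathsf{ZF}+\mathsf{DC}$ in which no learner beats guessing, however much it reads and even if it selects its own test point. In this model the space of all labellings carries a uniform distribution that is defined on \emph{every} subset. It is invariant under all shifts of the labels and all permutations of the data points, and it obeys Fubini's theorem and the leave-one-out identity of finite product spaces. Hence the no-free-lunch theorems hold on the continuum without measurability assumptions, and every leave-one-out predictor is wrong at every point of almost every labelling. It also follows that $\mathsf{ZF}$ does not prove that three players can win the box game with continuum many boxes, which answers a question of Glazer. In the model, a well-orderable data set admits prediction exactly when it is too large to inject into the continuum.
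\end{abstract}

\section{Introduction}

This paper sets out to make guessing as hard as it ought to be. We construct a mathematical universe in which a label that has not been read cannot be predicted from those that have, even when there are continuum many of them.

For a finite data set this takes one line. Draw the labels independently and uniformly; then an unread label is independent of everything the learner has seen. This is the argument behind the no-free-lunch theorems \cite{Wolpert,WM}. On the cube $[0,1]^d$ it breaks down. Alfke et al.\ \cite{DLphi} used the axiom of choice to build a map with the \emph{precise prediction property}: for every labelling of the cube and almost every finite random set $X$, it recovers the labels on $X$ from $X$ and the labels off $X$. Their tongue-in-cheek moral is that only the amount of data matters, and they expect that their theorem cannot be proved in $\mathsf{ZF}$.

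It is tempting to blame non-measurable sets. Suppose, however, that all sets are Lebesgue measurable, as in Solovay's model \cite{Solovay}. Predict the label at $x$ by the upper limit of the average label over the ball of radius $1/n$ about $x$. Masking finitely many labels changes no average, so by the Lebesgue differentiation theorem this rule has the precise prediction property too. Both standard universes of analysis therefore contain an oracle. Nor can one simply blame choice, since Glazer \cite{Glazer} showed in $\mathsf{ZF}$ that unread labels can be predicted on a data set as large as $\mathcal P(\R)$.

The real question is thus whether the one-line argument can be valid on the continuum at all, or whether a continuum of data is already so much that some form of oracle is unavoidable. We show that the argument can be valid, for all learners at once, and that it cannot be valid for any well-orderable data set that does not fit into the continuum.

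\subsection{Related work}

Prediction by means of choice is the subject of \cite{HTpeculiar,HThats}; the strategy of choosing representatives modulo finite changes is attributed there to Gabay and O'Connor. For \emph{countably many} labels it is known that some choice is needed. Hardin and Taylor \cite{HThats} show this with the Baire property, and Eldredge \cite{Eldredge} obtains sharp density bounds for measurable strategies. These arguments apply a regularity property of sets of reals to the space of labellings. They do not apply on the cube, where a labelling is no longer a real number.

The closest work is that of Glazer \cite{Glazer}. In his game $G(P,B,Y)$, each box in $B$ holds a value in $Y$. Every player in $P$ separately opens boxes, adaptively and in transfinitely many rounds if desired, and then guesses the content of an unopened box. The game is winnable if the players can ensure that at most one of them fails. Glazer proves that $G([3],\N,\{0,1\})$ is consistently not winnable, and that $G(\N,\mathcal P(\R),\R)$ is winnable in $\mathsf{ZF}$. He asks whether $\mathsf{ZF}$ proves that $G([3],\R,\{0,1\})$ is winnable. We show that it does not. We know of no earlier answer, although box games are also treated in his thesis \cite{GlazerThesis}, whose text we have not been able to consult.

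Solovay showed, without large cardinals, that in $\mathsf{ZF}+\mathsf{DC}$ Lebesgue measure can have a translation-invariant extension to all sets of reals; see \cite{Sacks}. Our theorem raises this by one type, from sets of reals to sets of real functions, and we follow that work in using random reals. In $\mathsf{ZFC}$, no-free-lunch theorems on the continuum essentially fail for jointly measurable processes \cite{AT,Alabert}. Sun's Fubini extensions \cite{Sun} do accommodate a continuum of independent variables, but they concern only the events of a particular $\sigma$-algebra and so do not cover arbitrary learners.

Two ideas come from cryptography. One is to sample a random function lazily, as it is queried. The other is the principle of Impagliazzo and Rudich \cite{IR} that a value on which two parties agree through a random function can be found by asking their likely queries. Lemma~\ref{lem:local} is a transfinite relative of it.

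\subsection{Notation}

We write $\mathsf{DC}$ for the axiom of dependent choice, which suffices for basic measure theory. Fix $d\in\N$ and put $D\coloneqq[0,1]^d$. Labels lie in the circle $\T\coloneqq\R/\mathbb Z$, identified with $[0,1)$, and $\Omega\coloneqq\T^D$ is the set of all labellings $y=(y_x)_{x\in D}$. The labelling $y^{x\leftarrow t}$ arises from $y$ by changing the label at $x$ to $t$. The binary labelling formed by the $n$-th binary digits of $y$ is $b^n(y)$, and $b(y)\coloneqq b^1(y)$. A sum of non-negative terms is the supremum of its finite subsums.

\section{Symmetric Extensions}\label{sec:sym}

We begin with the tools from set theory, for which we refer to \cite[Chapters 14 and 15]{Jech}. The facts about conditional distributions and exchangeability used later can be found in \cite{Kallenberg}.

Let $V$ satisfy $\mathsf{ZFC}$ and the continuum hypothesis. Let $(\fB,m)$ be the measure algebra of $\T^{\omega_1}$, with independent uniform coordinates $u_\alpha$, and let $\fB_\alpha$ be the subalgebra generated by $(u_\beta)_{\beta<\alpha}$. All subalgebras are complete, and elements of $\fB$ are called events. Every antichain is countable, and $\fB=\bigcup_{\alpha<\omega_1}\fB_\alpha$.

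We identify $\fB$-names that are equal with Boolean value $1$. Names for points of a Polish space are then the same as random variables modulo null sets \cite{Scott}, and names for countable ordinals are countably valued random variables. The group $\Gamma$ of measure-preserving automorphisms of $\fB$ acts on names and respects all Boolean values.

\begin{definition}
Let $\cG\le\Gamma$, and let $(\cG_\delta)_{0<\delta<\omega_1}$ be a decreasing sequence of subgroups of $\cG$ such that every $\cG$-conjugate of a $\cG_\delta$ contains some $\cG_{\delta'}$. A name \emph{has support $\delta$} if it is fixed by $\cG_\delta$. Recursively, a name is \emph{symmetric} if it has a support and equals a name whose domain consists of symmetric names.
\end{definition}

\begin{theorem}[{\cite[Lemma 15.51]{Jech}}]\label{thm:sym}
If $G\subset\fB$ is generic over $V$, then the values of the symmetric names form a transitive model $M$ of $\mathsf{ZF}$ with $V\subset M\subset V[G]$.
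\end{theorem}

In our application every event has a support, which has three standard consequences (compare \cite{Karagila}).

First, $M$ contains all reals of $V[G]$. Second, a mixture of symmetric names along an antichain is symmetric, because countably many supports have a common bound. Hence any name forced to lie in $M$ is symmetric, and an object defined in $M$ from objects with support $\delta$ has a symmetric name with support $\delta$. By mixing with a trivial example, we may always assume that the hypotheses on a given object of $M$ hold with Boolean value $1$. Third, $M$ is for the same reason closed under countable sequences in $V[G]$, and so $M$ satisfies $\mathsf{DC}$.

\section{Main Results}

We want to say that the labels of the cube can be drawn uniformly at random, in a way that no learner can circumvent. The following definition makes this precise.

\begin{definition}\label{def:prior}
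A \emph{uniform prior} is a countably additive probability measure $\PP$, defined on all subsets of $\Omega$, with the following properties. Here $\E$ is the integral with respect to $\PP$, and $\lambda$ is the law of the label $y_0$ at the origin.
\begin{itemize}
\item[\textup{(U1)}] For every permutation $\pi$ of $D$ and every $h\in\Omega$, the map $y\mapsto y\circ\pi+h$ preserves $\PP$.
\item[\textup{(U2)}] For every $g\colon\Omega\times\Omega\to[0,\infty]$, we have $\E_y\E_z\,g(y,z)=\E_z\E_y\,g(y,z)$.
\item[\textup{(U3)}] For every $g\colon D\times\Omega\to[0,\infty]$, we have
\[
\E_y\sum_{x\in D}g(x,y)=\E_y\sum_{x\in D}\int_\T g\left(x,y^{x\leftarrow t}\right)d\lambda(t).
\]
\end{itemize}
\end{definition}

By (U1) and the uniqueness of Haar measure, the joint law of any $k$ labels extends Lebesgue measure on $\T^k$. We write $\mu$ for the resulting extension of Lebesgue measure to all subsets of $D$, obtained from $d$ fixed labels. Property (U3) is the leave-one-out identity. It says that a label may be redrawn without anyone noticing, even at a point that was singled out by looking at all the other labels.

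\begin{theorem}\label{thm:main}
If $\mathsf{ZF}$ is consistent, then so is $\mathsf{ZF}+\mathsf{DC}+{}$``there is a uniform prior''.
\end{theorem}

We first draw the consequences for learning and show that the size of the domain is sharp. The proof of Theorem~\ref{thm:main} follows in Sections~\ref{sec:tables} and~\ref{sec:proof}.

\subsection{No free lunch}

None of the following objects is assumed to be measurable or computable.

\begin{definition}
A \emph{predictor} on a set $X$ is a map $L\colon X\times\T^X\to\T$ such that $L(x,y)$ does not depend on $y_x$. It is \emph{right} at $x$ if $L(x,y)=y_x$. Binary predictors are defined in the same way.

A \emph{player} is a partial map that assigns to $b\in\{0,1\}^D$ a point $j(b)\in D$ and a guess for its label, both of which stay the same if $b$ is changed at $j(b)$.

A \emph{learner} assigns to each $b\in\{0,1\}^D$ a training set $Q(b)\subset D$ and a hypothesis $H(b)\in\{0,1\}^D$, both of which stay the same if $b$ is changed at a point outside $Q(b)$.
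\end{definition}

\begin{corollary}\label{cor:nfl}
Assume $\mathsf{ZF}+\mathsf{DC}$ and let $\PP$ be a uniform prior.
\begin{itemize}
\item[\textup{(i)}] Every predictor on $D$ is, for almost every $y$, wrong at every point. Every binary predictor on $D$ is, for almost every $y$ and at every point, right on $b^1(y),b^2(y),\dots$ with limiting frequency $1/2$.
\item[\textup{(ii)}] No map has the precise prediction property. Indeed, for each candidate there is a labelling such that, for all $k$, the set of $(x_1,\dots,x_k)\in D^k$ for which it recovers at least one of the $k$ masked labels has inner Lebesgue measure zero.
\item[\textup{(iii)}] Every player guesses correctly on $b(y)$ with probability at most $1/2$. In particular, $G([3],\R,\{0,1\})$ is not winnable.
\item[\textup{(iv)}] For every learner, almost surely the labelling $b=b(y)$ satisfies
\[
\mu\left\{x\notin Q(b): H(b)_x=b_x\right\}=\tfrac12\,\mu\left(D\setminus Q(b)\right).
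\]
\item[\textup{(v)}] Let a search algorithm visit distinct points $j_1,\dots,j_n$, each a function of the labels seen before. Then, for every $C\colon\T^n\to[0,\infty]$, the value $\E\,C(y_{j_1},\dots,y_{j_n})$ equals $\int\!\cdots\!\int C\,d\lambda\cdots d\lambda$, whatever the algorithm.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Suppose that $S(x,y)\subset\T$ is $\lambda$-null and does not depend on $y_x$. For $g(x,y)=\one\{y_x\in S(x,y)\}$, every term on the right of (U3) vanishes. So almost surely $y_x\notin S(x,y)$ for all $x$. For the first claim take $S(x,y)=\{L(x,y)\}$. For the second, take the set of $t$ whose binary digits fail to agree with $(L(x,b^n(y)))_n$ with limiting frequency $1/2$. This set is null by the law of large numbers.

(ii) For a fixed finite set $X$ and $x\in X$, the guess at $x$ does not depend on $y_x$, so it is almost surely wrong by (i). Read off $x_1,\dots,x_k$ from $kd$ labels of a second labelling $z$. By (U2), for almost every $y$ and all $k$, the successful tuples form a null set for a measure that extends Lebesgue measure.

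(iii) Let $g(x,y)$ indicate that, on $b(y)$, the player chooses $x$ and guesses correctly. The integral in (U3) is $1/2$ if the player chooses $x$ on $b(y)$, and $0$ otherwise. This gives the bound. Now identify $\R$ with $D$. Every strategy in the box game defines a player, since changing an unopened box does not change its run. The expected number of correct guesses among three players is at most $3/2$, so on some labelling two of them fail.

(iv) With $b=b(y)$, put $s(x,y)\coloneqq\one\{x\notin Q(b)\}\,(\one\{H(b)_x=b_x\}-\frac12)$. Let $x\neq x'$. Adding $1/2$ to $y_x$ does not affect whether $x\in Q(b)$, and it changes the sign of $s(x,y)s(x',y)$. By (U1), this product has expectation zero. Since $\mu$ vanishes on points, two applications of (U2) give $\E_y\big(\int s(x,y)\,d\mu(x)\big)^2=0$.

(v) Apply (U3) to $\one\{j_n=x\}\,C(y_{j_1},\dots,y_{j_n})$. This integrates out the last argument, and induction on $n$ finishes the proof.
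\end{proof}

Larger data sets behave in the opposite way. The next result is a non-adaptive variant of Glazer's copying strategy \cite[Section 4]{Glazer}.

\begin{proposition}\label{prop:large}
\textup{(i)} Assume $\mathsf{ZF}$. Let $X$ be a well-orderable set that does not inject into $\R$, or a set into which $\mathcal P(\R)$ injects. Then there is a predictor on $X$ such that, for any finitely many labellings, there are infinitely many points at which it is right on all of them.

\textup{(ii)} Assume $\mathsf{ZF}+\mathsf{DC}$, and let $\kappa$ be an ordinal that does not inject into $\mathcal P(\R)$. Then $\kappa\times D$ carries a probability measure with Lebesgue marginal on $D$, and a predictor that is almost surely right on every labelling.
\end{proposition}

\begin{proof}
View a labelling of a product $S\times J$ as a family of rows $y(s)\in\T^J$. Suppose that each $s$ is given a well-ordered list of elements of $\T^J$ that does not depend on $y(s)$. At $(s,i)$, copy the $i$-th label of the first entry of the list that differs from $y(s)$ in only finitely many places, and guess $0$ if there is none. This is a predictor, and it makes finitely many errors in row $s$ whenever $y(s)$ occurs in the list.

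(i) If $X$ is well-orderable, identify it with $\kappa\times\N$ for an ordinal $\kappa$, and let the list consist of the earlier rows. Given $y^1,\dots,y^k$, the map $\alpha\mapsto(y^1(\alpha),\dots,y^k(\alpha))$ is not injective, since its codomain has the size of $\R$. A row at which it repeats is as required.

In the other case, let $S$ be the set of injective well-ordered sequences of elements of $\T^\N$, and let the list of $s$ be $s$ itself. The set $S\times\N$ injects into $\mathcal P(\R)$, so it suffices to predict on it. Start from the empty sequence. As long as some $y^i(s)$ is missing from $s$, append the first such row, and take unions at limits. By Hartogs' theorem this process stops, at a sequence $s$ that lists every $y^i(s)$.

(ii) Call a subset of $\kappa$ small if it injects into $\mathcal P(\R)$. The small sets form a proper $\sigma$-ideal. Consider the sets $A\subset\kappa\times D$ for which there is a Borel set $B$ such that, outside a small set of rows, each section of $A$ differs from $B$ by a countable set. They form a $\sigma$-algebra, and we give $A$ the Lebesgue measure of $B$. Again let the list consist of the earlier rows. The rows that repeat no earlier row form a small set, because $\T^D$ has the size of $\mathcal P(\R)$. Hence the set of errors is null.
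\end{proof}

\subsection{Random tables}\label{sec:tables}

We now work in $V$, in the setting of Section~\ref{sec:sym}. Giving every point of $D$ a random label creates new reals, and therefore new points that need labels of their own. We deal with this by producing labels on demand, for $\omega_1$ labellings at once.

\begin{definition}
A \emph{query} is a name for an element of $\omega_1\times D$; its first coordinate is its \emph{row}. A \emph{table} is a name $F$ for a map $\omega_1\times D\to\T$, and $F_\xi\coloneqq F(\xi,\cdot)$.

A \emph{reading} of $F$ is a sequence of queries $(q_\alpha)_{\alpha<\theta}$, where $\theta\le\omega_1$, such that $q_\alpha$ is measurable with respect to the algebra $\fA_\alpha$ generated by the earlier \emph{answers} $F(q_\beta)$, $\beta<\alpha$. The query $q_\alpha$ is \emph{new} on the event that it differs from all earlier queries.

A reading is \emph{fair} if each $F(q_\alpha)$ is uniform given $\fA_\alpha$ on the event that $q_\alpha$ is new. It is \emph{complete} if its answers generate $\fB$ and every query almost surely equals one of countably many $q_\alpha$. A table is \emph{random} if it has a fair complete reading.
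\end{definition}

The rows of countably many queries are almost surely bounded by a fixed countable ordinal. Countably many countable readings can be concatenated to a reading.

Let us construct a random table. By the continuum hypothesis there are $\aleph_1$ queries. List them as $(r_\alpha)_{\alpha<\omega_1}$, each occurring cofinally often. If $r_\alpha$ is $\fB_\alpha$-measurable, put $p_\alpha\coloneqq r_\alpha$ on the event that $r_\alpha$ differs from all $p_\beta$, $\beta<\alpha$. In all other cases put $p_\alpha\coloneqq(\eta,0)$, where $\eta$ exceeds all rows used so far. Then $(p_\alpha)_{\alpha<\omega_1}$ is forced to enumerate $\omega_1\times D$ without repetition, and
\[
F(p_\alpha)\coloneqq u_\alpha
\]
defines a table with fair complete reading $(p_\alpha)$. From now on, $F$ and $p_\alpha$ denote these objects. The first lemma says that the order of reading does not matter.

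\begin{lemma}\label{lem:fair}
Every reading of a random table is fair.
\end{lemma}

\begin{proof}
Let $(q_\gamma)$ be a fair complete reading of a table $F'$, with algebras $\fA_\gamma$, and let $q$ be an $\fA_\alpha$-measurable query. Then
\begin{equation}\label{eq:ahead}
F'(q)\text{ is uniform given }\fA_\alpha\text{ on the event }q\notin\{q_\gamma:\gamma<\alpha\}.
\end{equation}
Indeed, this event splits into countably many events of the form ``$\gamma$ is least with $q=q_\gamma$'', where $\gamma\geq\alpha$. Each of them lies in $\fA_\gamma$, and $q_\gamma$ is new on it.

We claim that inserting $q$ just before $q_\alpha$ keeps the reading fair. At $q$ this is \eqref{eq:ahead}. Let $\gamma\ge\alpha$, and consider the event in $\fA_\gamma$ that $q_\gamma$ was new and differs from $q$. On the part where $q\in\{q_\beta:\beta<\gamma\}$, the answer $F'(q)$ agrees with an $\fA_\gamma$-measurable variable. On the rest, \eqref{eq:ahead} with $\gamma+1$ in place of $\alpha$ shows that $(F'(q_\gamma),F'(q))$ is uniform on $\T^2$ given $\fA_\gamma$. In both cases $F'(q_\gamma)$ is uniform given $\fA_\gamma$ and $F'(q)$, which proves the claim.

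Now let $(s_\beta)$ be any reading of $F'$. We show by induction on countable $\theta$ that $(s_\beta)_{\beta<\theta}$ followed by $(q_\gamma)$ is fair. The successor step is the claim. For a limit $\theta$, only fairness at each $q_\gamma$ needs proof. For $\beta\le\theta$, let $K_\beta$ be the event that $q_\gamma$ differs from all earlier $q_{\gamma'}$ and from all $s_{\beta'}$ with $\beta'<\beta$. Let $A$ be an event determined by $\fA_\gamma$ and finitely many of the answers $F'(s_\beta)$, $\beta<\theta$. Let $B\subset\T$ be a Borel set of measure $|B|$. For all large $\beta<\theta$,
\[
m\left(A\cap K_\beta\cap\{F'(q_\gamma)\in B\}\right)=m(A\cap K_\beta)\,|B|.
\]
Letting $\beta$ increase to $\theta$ gives the same identity for $K_\theta$. The monotone class theorem extends it to all the required events $A$.
\end{proof}

\begin{lemma}\label{lem:unique}
\textup{(i)} For every random table $F'$ there is $\sigma\in\Gamma$ with $\sigma F=F'$.

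\textup{(ii)} If $\sigma\in\Gamma$ and $\sigma F$ agrees with $F$ at the queries of a reading of $F$, then $\sigma$ fixes these queries and their answers.

\textup{(iii)} Let $\rho$ be a countable reading of $F$. Let $\iota$ be a name for an involution of $\omega_1\times D$ that fixes the queries of $\rho$. Suppose that, for each query $q$, the query $\iota q$ is measurable with respect to $q$ and the answers of $\rho$. Then there is $\sigma\in\Gamma$ with $\sigma F=F\circ\iota$, and it fixes the answers of $\rho$.
\end{lemma}

\begin{proof}
(i) Write $p_\alpha=R_\alpha((u_\beta)_{\beta<\alpha})$ with Borel maps $R_\alpha$, and define recursively $p'_\alpha\coloneqq R_\alpha((F'(p'_\beta))_{\beta<\alpha})$. This is a reading of $F'$, and it is fair by Lemma~\ref{lem:fair}. By induction its answers are independent and uniform: if this holds before step $\alpha$, then $p'_\alpha$ is almost surely new because $p_\alpha$ is. Hence $u_\alpha\mapsto F'(p'_\alpha)$ defines a measure-preserving embedding $\sigma\colon\fB\to\fB$ with $\sigma p_\alpha=p'_\alpha$. Splitting according to the events $\{q=p_\alpha\}$ gives
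\[
\sigma(F(q))=F'(\sigma q)\quad\text{for every query }q.
\]
So whenever a query is measurable with respect to the range of $\sigma$, its $F'$-answer is too. By induction, this applies to all answers of a complete reading of $F'$. Thus $\sigma$ is onto, and $\sigma F=F'$.

(ii) If $\sigma$ fixes the answers before $q_\alpha$, then it fixes $q_\alpha$, and $\sigma(F(q_\alpha))=(\sigma F)(q_\alpha)=F(q_\alpha)$.

(iii) The reading of $F$ consisting of $\rho$ followed by $(p_\alpha)$ is fair and complete. Applying $\iota$ to its queries gives a complete reading of $F\circ\iota$ with the same answers, in which the queries are new on the same events. So $F\circ\iota$ is random, and (i) and (ii) apply.
\end{proof}

For $0<\delta<\omega_1$ let
\[
\Gamma_\delta\coloneqq\{\sigma\in\Gamma:\sigma F_\xi=F_\xi\text{ for all }\xi<\delta\}.
\]
Call a name \emph{tame} if some $\Gamma_\delta$ fixes it. By Lemma~\ref{lem:unique}(ii), $\Gamma_\delta$ fixes $\fB_\alpha$ pointwise as soon as $\delta$ exceeds the rows of all $p_\beta$ with $\beta<\alpha$. In particular, all events and random variables are tame. Call $\sigma\in\Gamma$ \emph{small} if $\sigma F$ agrees with $F$ outside the values of countably many queries.

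\begin{lemma}\label{lem:dense}
Let $a$ be a name for a subset of a Polish space. If $a$ is fixed by all small elements of $\Gamma_\delta$, then it is fixed by $\Gamma_\delta$.
\end{lemma}

\begin{proof}
Let $\sigma\in\Gamma_\delta$. Each $\sigma^{\pm1}u_\beta$ is measurable with respect to some $\fB_\gamma$, and each $\sigma^{\pm1}p_\beta$ lies almost surely among countably many $p_\gamma$. Closing off, we find arbitrarily large $\alpha<\omega_1$ such that $\sigma\fB_\alpha=\fB_\alpha$ and, almost surely,
\[
Z\coloneqq\{p_\beta:\beta<\alpha\}=\{\sigma p_\beta:\beta<\alpha\}.
\]
Let $F'$ equal $\sigma F$ on $Z$ and $F$ off $Z$. Then $(\sigma p_\beta)_{\beta<\alpha}$ followed by $(p_\beta)_{\beta\ge\alpha}$ is a fair complete reading of $F'$, with answers $(\sigma u_\beta)_{\beta<\alpha}$ and $(u_\beta)_{\beta\geq\alpha}$. Choose $\tau\in\Gamma$ with $\tau F=F'$. It is small and lies in $\Gamma_\delta$. By induction on $\beta<\alpha$ we have $\tau p_\beta=\sigma p_\beta$ and $\tau u_\beta=F'(\sigma p_\beta)=\sigma u_\beta$. So $\tau=\sigma$ on $\fB_\alpha$.

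Given a random point $r$, take $\alpha$ so large that $r$ and the event $\{r\in a\}$ are $\fB_\alpha$-measurable. Then
\[
\{\sigma r\in\sigma a\}=\sigma\{r\in a\}=\tau\{r\in a\}=\{\sigma r\in a\}.
\]
As $r$ was arbitrary, $\sigma a=a$.
\end{proof}

The next lemma is the heart of the proof of (U1). It turns invariance into a procedure with countably many queries. A \emph{$\delta$-extension} of a countable reading appends countably many queries whose rows are below $\delta$.

\begin{lemma}\label{lem:local}
Let $\rho$ be a countable reading of $F$. Let $t$ be a random variable that is fixed by every $\sigma\in\Gamma_\delta$ fixing the answers of $\rho$. Then $t$ is measurable with respect to the answers of some $\delta$-extension of $\rho$.
\end{lemma}

\begin{proof}
Let $\fC$ be the union of the algebras generated by the answers of the $\delta$-extensions of $\rho$. Countably many extensions can be concatenated, so $\fC$ is a complete subalgebra, and it suffices to show that $t$ is $\fC$-measurable. Call a query \emph{public} if it is $\fC$-measurable and its row is below $\delta$. The answer to a public query is $\fC$-measurable.

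Choose $\theta<\omega_1$ such that $t$ is $\fB_\theta$-measurable. Choose $\eta>\delta$ above the rows of $\rho$ and of all $p_\beta$, $\beta<\theta$. Let $\iota$ exchange $(\xi,x)$ with $(\eta+\xi,x)$ whenever $\delta\le\xi<\eta$ and $(\xi,x)$ is not queried in $\rho$, and let it fix all other points. Lemma~\ref{lem:unique}(iii) gives $\sigma\in\Gamma_\delta$ with $\sigma F=F\circ\iota$ that fixes the answers of $\rho$. Thus $\sigma t=t$. Put $q_\beta\coloneqq\iota(\sigma p_\beta)$ for $\beta<\theta$. Then $F(q_\beta)=\sigma u_\beta$, so $\rho$ followed by $(q_\beta)_{\beta<\theta}$ is a reading of $F$.

Let $\fD_\beta$ be generated by $\fC$ and $(\sigma u_\gamma)_{\gamma<\beta}$. We claim that, for all $\beta\le\theta$,
\begin{equation}\label{eq:indep}
\fD_\beta\text{ and }\fB_\theta\text{ are conditionally independent given }\fC.
\end{equation}
This proves the lemma. Indeed, $t=\sigma t$ is measurable with respect to both $\fB_\theta$ and $\fD_\theta$, so it is conditionally independent of itself and hence $\fC$-measurable.

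We prove \eqref{eq:indep} by induction. The case $\beta=0$ is trivial, and limits follow from the monotone class theorem. Assume \eqref{eq:indep} for some $\beta<\theta$. The query $q_\beta$ is $\fD_\beta$-measurable. Let $K\in\fD_\beta$ be the supremum of the events $\{q_\beta=q\}$, where $q$ is a query of $\rho$, an earlier $q_\gamma$, or a public query. Countably many $q$ attain this supremum, so on $K$ the answer $F(q_\beta)$ agrees with a $\fD_\beta$-measurable variable.

Off $K$, the query $q_\beta$ differs from every $p_\gamma$ with $\gamma<\theta$. To see this, note that off $K$ the row of $q_\beta$ is either at least $\eta$ or below $\delta$, by the definition of $\iota$. The first case is clear. For the second, $q_\beta$ and $p_\gamma$ are conditionally independent given $\fC$, so almost surely they coincide only at an atom of the conditional law of $p_\gamma$. These atoms are among the values of countably many $\fC$-measurable queries, for example the rational conditional quantiles after a Borel identification with $[0,1]$. A coincidence in a row below $\delta$ therefore lies in $K$.

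Now consider the reading made of a $\delta$-extension of $\rho$, then $(p_\gamma)_{\gamma<\theta}$, and then $(q_\gamma)_{\gamma\le\beta}$. Its last query is new off $K$. The extension can be chosen so that $K$ and any given event of $\fD_\beta\vee\fB_\theta$ are determined before the last query. By Lemma~\ref{lem:fair}, $F(q_\beta)$ is therefore uniform given $\fD_\beta\vee\fB_\theta$ off $K$. Altogether, the conditional law of $\sigma u_\beta=F(q_\beta)$ given $\fD_\beta\vee\fB_\theta$ is $\fD_\beta$-measurable. This yields \eqref{eq:indep} for $\beta+1$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\pi$ and $h$ be names for a permutation of $D$ and for a labelling, both fixed by $\Gamma_\delta$. Then there is $\tau\in\Gamma$ with $\tau F_\delta=F_\delta\circ\pi+h$ and $\tau F_\xi=F_\xi$ for all $\xi\ne\delta$.
\end{lemma}

\begin{proof}
Let $\pi$ and $h$ act on row $\delta$ of $\omega_1\times D$, and extend them to the other rows by the identity and by zero. By Lemma~\ref{lem:unique}(i), it suffices to show that $F'\coloneqq F\circ\pi+h$ is random.

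We build a reading of $F$ by recursively inserting countably many queries before each $p_\alpha$. Any $\sigma\in\Gamma_\delta$ that fixes the answers obtained so far fixes $p_\alpha$, and hence also $\pi^{-1}p_\alpha$ and $h(\pi^{-1}p_\alpha)$. By Lemma~\ref{lem:local}, a $\delta$-extension determines these two variables. We make this extension and then ask $p_\alpha$. The resulting reading $(q_\alpha)_{\alpha<\omega_1}$ is complete, and it is fair by Lemma~\ref{lem:fair}.

Put $q'_\alpha\coloneqq\pi^{-1}q_\alpha$. Both $q'_\alpha$ and $h(q'_\alpha)$ are determined by the answers before $q_\alpha$; for an inserted query they are just $q_\alpha$ and $0$. Moreover,
\[
F'(q'_\alpha)=F(q_\alpha)+h(q'_\alpha).
\]
By induction, $(q'_\alpha)$ is a reading of $F'$ with the same algebras as $(q_\alpha)$. Since $\pi$ is a bijection, it is complete and its queries are new on the same events. A uniform variable stays uniform when a known value is added to it, so the reading is fair.
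\end{proof}

\subsection{Construction of the prior}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mathsf{ZF}$ is consistent, then so is $\mathsf{ZFC}$ with the continuum hypothesis, so we may work in the setting above.

\medskip\noindent\emph{Step 1: the model.}
Let $\cG$ consist of all $\sigma\in\Gamma$ such that $\sigma F_\xi=F_\xi$ for all but countably many $\xi$, and such that $\sigma F_\xi$ and $\sigma^{-1}F_\xi$ are tame for all $\xi$. Let $\sigma\in\cG$ and $0<\delta<\omega_1$. Choose $\delta'$ such that $\Gamma_{\delta'}$ fixes $\sigma F_\xi$ for all $\xi<\delta$. Then $\Gamma_{\delta'}\subset\sigma\Gamma_\delta\sigma^{-1}$. Hence $\sigma$ maps tame names to tame names, so $\cG$ is a group, and the groups $\cG_\delta\coloneqq\cG\cap\Gamma_\delta$ are as in Section~\ref{sec:sym}.

Every event is tame and so has a support. Thus the model $M$ of Theorem~\ref{thm:sym} satisfies $\mathsf{ZF}+\mathsf{DC}$, and it contains all reals of $V[G]$ and every $F_\xi$. From now on, $\Omega$ denotes the set of labellings in $M$.

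We record two kinds of elements of $\cG$. If $\sigma$ is small, then so is $\sigma^{-1}$, and $\sigma^{\pm1}F_\xi$ is determined by $F_\xi$ and countably many random variables. So all small automorphisms lie in $\cG$. Also, for $\xi,\xi'\geq\delta$, Lemma~\ref{lem:unique}(iii) with empty $\rho$ gives an element of $\cG_\delta$ that exchanges $F_\xi$ with $F_{\xi'}$ and fixes the other rows.

\medskip\noindent\emph{Step 2: the measure.}
Let $g$ be a symmetric name with support $\delta$ for a function $\Omega\to[0,1]$. By the row exchanges, the random variables $g(F_\xi)$, $\xi\ge\delta$, are exchangeable. By de Finetti's theorem, for every sequence in $V$ of distinct $\xi_i\ge\delta$, the limit
\[
\E g\coloneqq\lim_{n\to\infty}\frac1n\sum_{i=1}^n g(F_{\xi_i})
\]
exists almost surely. It does not depend on the sequence, because averages over two disjoint sets of $n$ indices have $L^2$-distance $O(n^{-1/2})$.

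Computing along a common sequence shows that $\E g=\E g'$ on the event $\{g=g'\}$. Computing along rows fixed by $\sigma\in\cG$ shows that $\sigma(\E g)=\E(\sigma g)$. Hence the pairs $(g,\E g)$ form a symmetric name, fixed by all of $\cG$, for a functional $\E\in M$. This functional is additive, homogeneous, monotone and normalised. It is therefore the integral with respect to the finitely additive probability $\PP(A)\coloneqq\E\one_A$, which is defined on all subsets of $\Omega$ in $M$.

If $g$ and an event $c$ have support $\delta$, then $\int_c g(F_\xi)\,dm$ is the same for all $\xi\geq\delta$, again by the row exchanges. Averaging gives
\begin{equation}\label{eq:key}
\int_c\E g\,dm=\int_c g(F_\xi)\,dm\qquad\text{for all }\xi\ge\delta.
\end{equation}
Let $(g_n)$ be a sequence in $M$ with support $\delta$ that decreases pointwise to $0$. Then $\int\E g_n\,dm=\int g_n(F_\delta)\,dm\to0$, so $\E g_n$ decreases to $0$ almost surely. Thus $\PP$ is countably additive in $M$. By monotone convergence, \eqref{eq:key} extends to functions with values in $[0,\infty]$.

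Each of (U1)--(U3) asserts that two $[0,\infty]$-valued random variables $Y$ and $Y'$ are equal. Fix a support $\delta$ for the data in the assertion. Then $Y$ and $Y'$ have support $\delta$. It suffices to show that they have the same integral over every event $c$ with support $\delta$, since the events $\{Y<r<Y'\}$ and $\{Y'<r<Y\}$, for rational $r$, are of this kind. Fix such a $c$.

\medskip\noindent\emph{Step 3: \textup{(U1)}.}
Let $g$, $\pi$ and $h$ have support $\delta$. By Lemma~\ref{lem:dense}, applied to their graphs, $\pi$ and $h$ are fixed by $\Gamma_\delta$. Let $\tau$ be given by Lemma~\ref{lem:shift}. It lies in $\Gamma_\delta$, so it fixes $\pi$ and $h$, and therefore $\tau^{-1}F_\delta=(F_\delta-h)\circ\pi^{-1}$. Both $\tau F_\delta$ and $\tau^{-1}F_\delta$ are fixed by $\Gamma_{\delta+1}$, so $\tau\in\cG_\delta$. Consequently
\[
\int_c g(F_\delta)\,dm=\int_c g(F_\delta\circ\pi+h)\,dm.
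\]
By \eqref{eq:key}, $\E_y\,g(y)=\E_y\,g(y\circ\pi+h)$.

\medskip\noindent\emph{Step 4: \textup{(U2)}.}
If $g$ has support $\delta$, then $g(F_\delta,\cdot)$ has support $\delta+1$. Two applications of \eqref{eq:key} give
\[
\int_c\E_y\E_z\,g(y,z)\,dm=\int_c\E_z\,g(F_\delta,z)\,dm=\int_c g(F_\delta,F_{\delta+1})\,dm.
\]
The other order gives $\int_c g(F_{\delta+1},F_\delta)\,dm$. Exchanging the two rows shows that these are equal.

\medskip\noindent\emph{Step 5: \textup{(U3)}.}
Let $g$ have support $\delta$, and put $\tilde g(x,y)\coloneqq\E_z\,g(x,y^{x\leftarrow z_0})$. This is the integral on the right of (U3), and it has support $\delta$ too. Write $p_\gamma=(\xi_\gamma,x_\gamma)$ and $c_\gamma\coloneqq c\cap\{\xi_\gamma=\delta\}$. The points $x_\gamma$ with $\xi_\gamma=\delta$ are forced to enumerate $D$ without repetition. So $\sum_x g(x,F_\delta)$ is the essential supremum of the finite sums of the variables $\one\{\xi_\gamma=\delta\}\,g(x_\gamma,F_\delta)$. These sums form an upward directed family, and \eqref{eq:key} gives
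\begin{equation}\label{eq:sum}
\int_c\E_y\sum_{x\in D}g(x,y)\,dm=\sum_{\gamma<\omega_1}\int_{c_\gamma}g(x_\gamma,F_\delta)\,dm.
\end{equation}
The same holds for $\tilde g$. We compare the two sums term by term.

Fix $\gamma$, and choose $\eta>\delta$ above the rows of all $p_\beta$ with $\beta\le\gamma$. Let $\iota$ transpose $p_\gamma$ and $(\eta,0)$ on the event $\{\xi_\gamma=\delta\}$, and let it be the identity otherwise. Apply Lemma~\ref{lem:unique}(iii) with $\rho=(p_\beta)_{\beta<\gamma}$. The resulting $\sigma$ is small and lies in $\Gamma_\delta$, so $\sigma\in\cG_\delta$. It fixes $\fB_\gamma$ pointwise, so it fixes $x_\gamma$ and $c_\gamma$ as well as $g$. On $c_\gamma$ we have $\sigma F_\delta=F_\delta^{x_\gamma\leftarrow F_\eta(0)}$. Hence
\[
\int_{c_\gamma}g(x_\gamma,F_\delta)\,dm
=\int_{c_\gamma}g\left(x_\gamma,F_\delta^{x_\gamma\leftarrow F_\eta(0)}\right)dm
=\int_{c_\gamma}\tilde g(x_\gamma,F_\delta)\,dm.
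\]
The last step is \eqref{eq:key} for the event $c_\gamma$ and the function $z\mapsto g(x_\gamma,F_\delta^{x_\gamma\leftarrow z_0})$, both of which have support $\eta$. Together with \eqref{eq:sum}, this proves (U3). So $\PP$ is a uniform prior in $M$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} confirms the expectation in \cite{DLphi} that the oracle is not available in $\mathsf{ZF}$, and it shows how completely prediction can fail. With Proposition~\ref{prop:large}, it also gives an exact meaning to the slogan that only the amount of data matters. In $M$, a well-orderable set has a predictor that is right somewhere on every labelling if and only if it does not inject into $\R$. In particular, no model of $\mathsf{ZF}+\mathsf{DC}$ has a uniform prior on the labellings of such a large set, or of $\mathcal P(\R)$. With still more data, almost sure prediction needs nothing beyond $\mathsf{DC}$.

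There is a consequence for readers who keep the axiom of choice. The model $V[G]$ satisfies $\mathsf{ZFC}$. A predictor or player that is definable there from a real and ordinals has a tame name, so its restriction to the labellings of $M$ belongs to $M$. It is therefore consistent with $\mathsf{ZFC}$ that every such predictor is wrong everywhere on some labelling, and that no three such players win the box game. Thus $\mathsf{ZFC}$ cannot prove of any explicitly specified training procedure, gradient descent included, that it implements the oracle.

There is no conflict with the negative results of \cite{AT,Alabert}. They require $(x,y)\mapsto y_x$ to be measurable for a product $\sigma$-algebra, whereas (U2) concerns iterated integrals. In fact, $\PP$-almost every labelling fails to be Lebesgue measurable, since local averaging would otherwise predict it somewhere. Non-measurable sets are thus indispensable for getting rid of the oracle.

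Two questions remain open. We do not know whether the threshold above extends to all sets in $M$, including quotients such as $\R/\mathbb Q$. Nor do we know whether (U3) can be strengthened so that a learner's entire unread set is redrawn at once.

\section*{Disclaimer}

The main theorem is a relative consistency result about arbitrary labellings. It places no limit on learning from data that have structure.

\end{document}
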